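# Learning Predictive Control Barrier Functions from Rollouts: A Conservation Law and a One-Bit Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control barrier functions add a state-dependent margin to a safety filter designed on a reduced order model. The margin is learned by repeatedly subtracting a multiple of the worst value of the barrier condition along rollouts of the full order model. We analyze this iteration for Lipschitz dynamics, finite episodes and exact regression. It converges pointwise for all step sizes, but the set of states whose rollouts satisfy the barrier condition never changes. Near a rollout that touches the constraint once, we solve the iteration to first order. Where a constant margin helps, learning from zero with non-summable steps yields at least twice the minimal constant margin. Where it hurts, constant steps make the slope of the learned margin grow like a tower of exponentials. We also exhibit a stable linear system with repairable states that no Lipschitz function of the rollout labels ever repairs. A rule that uses only pass/fail labels avoids this obstruction. For every bounded Lipschitz system, after $O(\varepsilon^{-3})$ epochs it satisfies the barrier condition wherever some margin signal does so with slack $\varepsilon$, and it never exceeds that signal's peak.

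## 1. Introduction

Control barrier functions (CBFs) turn a safety requirement into a constraint on the input, which a safety filter can enforce online (Ames et al., 2017). They are hard to construct for high-dimensional robots. Layered architectures therefore design the filter on a reduced order model (RoM) and pass its output to a tracking controller on the full order model (FoM) (Matni et al., 2024). Safety transfers to the FoM when tracking is good enough, as certified by Lyapunov or simulation functions (Molnar et al., 2022; Cohen et al., 2024), time-scale separation (Di Gregorio et al., 2026), or composed certificates (Ames et al., 2026).

Compton, Cohen and Ames (2024) proposed replacing such certificates by simulation. Their *predictive CBF* tightens the RoM condition by the least constant margin whose rollout satisfies the barrier condition. They prove that this predictor exists under a tracking assumption. To evaluate it quickly, they train a network on-policy, shifting the margin at each state in proportion to the worst violation that follows it. The learned filter keeps a hopping robot clear of obstacles.

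Their theorems concern the predictor and leave the learning iteration open. The iteration is hard to analyze because the label of one state depends on the margins of all later states, which are changing too. Related work shows that filtering with a policy's own safety value does not shrink its invariant set (So et al., 2024), and that an iteratively calibrated scalar margin converges under a contraction condition (Mirzaeedodangeh et al., 2026). Neither determines what a state-dependent margin converges to, or whether rollout labels suffice to learn the best one.

### 1.1 Our Contribution

We address both questions for Lipschitz FoMs of any dimension, on finite episodes, when labels are fitted exactly. No tracking rate is assumed.

- The proportional rule always converges, and it conserves the set of states that satisfy the barrier condition (Theorem 1). Initialization alone determines this set.
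- Near a simple contact with the constraint, its first-order behavior follows one scalar recursion that is the same for every FoM (Theorem 2). This gives the factor of two and the tower growth.
- On a class of linear FoMs with inverse response, no Lipschitz function of the labels improves on zero margin (Theorem 3).
- A discontinuous pass/fail rule approaches the largest attainable set and the least peak margin simultaneously, for every bounded Lipschitz FoM (Theorem 4).

Our bounds count epochs. We do not bound the samples needed within an epoch.

## 2. Background

We use the layered architecture of Compton et al. (2024).

**Reduced Order Model (RoM):** The RoM is $\dot z=f(z)+g(z)v$, with CBF $h$ and nominal controller $k$. For a margin $d\in[0,\bar\delta]$, the safety filter is
$$
k^d_{\rm sf}(z)=\arg\min_v\ \tfrac12\|v-k(z)\|^2\quad\text{s.t.}\quad L_fh(z)+L_gh(z)v\ge-\alpha h(z)+d .
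$$

**Full Order Model (FoM):** The FoM has state $x\in\mathbb R^N$ and projection $z=\Pi(x)$. Its tracking controller receives $v=k^d_{\rm sf}(\Pi(x))$, so the margin is the only remaining input:
$$
\dot x=F(t,x,d),\qquad t\in[0,T]. \tag{1}
$$

**Safety:** Under the relative degree assumption of Compton et al., $\dot h$ is a function of $x$. The FoM barrier condition is
$$
H(x):=\dot h(x)+\alpha_x h(\Pi(x))\ge0 .
$$
Their learning algorithm takes $\alpha_x=\alpha$; we allow any $\alpha_x\ge0$. If $h\ge0$ initially and $H\ge0$ throughout, then $h\ge0$ throughout.

**Assumption 1.** $F$ is measurable in $t$, $F(\cdot,0,0)$ is bounded, $H$ is $L$-Lipschitz, and $|F(t,x,d)-F(t,x',d')|\le L(|x-x'|+|d-d'|)$.

This assumption is in force throughout, and $T<\infty$ unless stated otherwise.

**Rollouts:** A margin $\delta:[0,T]\times\mathbb R^N\to[0,\bar\delta]$ is *regular* if it is continuous, and Lipschitz in $x$ uniformly in $t$. Its *rollout* from $(t,x)$ solves (1) with $d=\delta(\tau,x_\tau)$. Its *clearance* and *pass set* are
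$$
e^\delta(t,x)=\min_{\tau\in[t,T]}H(x_\tau),\qquad \mathcal S^\delta=\{e^\delta\ge0\}.
$$
A rollout *passes* if its clearance is nonnegative. We use the same words for measurable *signals* $d(\cdot)$ with values in $[0,\bar\delta]$. The finite-horizon *predictor* is the least constant that passes, when one exists:
$$
\delta^\star(t,x)=\min\{d\in[0,\bar\delta]: e^d(t,x)\ge0\}.
$$

**Learning:** Write $e_j=e^{\delta_j}$ for the labels at epoch $j$. With exact regression, Algorithm 1 of Compton et al. is the *proportional rule*
$$
\delta_{j+1}=\operatorname{clip}(\delta_j-\eta_je_j,\,0,\,\bar\delta),\qquad \eta_j>0. \tag{2}
$$
We take $\delta_0$ regular and put $s_j=\sum_{i<j}\eta_i$. Their pseudocode minimizes over the rest of the episode, so we let the margin depend on $t$. Proposition 2 treats stationary margins with a sliding window.

**Problem 1.** Determine what (2) learns. Find a rule, using only the labels $e_j$, that passes on as large a set as possible with as small a margin as possible.

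## 3. What the Proportional Rule Learns

We first describe the pass set of (2), then the margin near its boundary. Proofs are in the appendices.

### 3.1 Conservation of the Pass Set

**Theorem 1 (Conservation).** *Let $\delta,\delta'$ be regular margins with $|\delta'-\delta|\le\eta|e^\delta|$ for some constant $\eta$. Then at every point, $e^{\delta'}$ and $e^\delta$ are both positive, both zero, or both negative. Consequently, for any step sizes, rule (2) satisfies:*

1. *$\mathcal S^{\delta_j}=\mathcal S^{\delta_0}$ for all $j$.*
2. *The sequence $\delta_j$ is nonincreasing on this set and nondecreasing off it, so it has a pointwise limit $\delta_\infty$.*
3. *On this set, $\sum_j\eta_j\,\delta_{j+1}e_j\le\bar\delta^2/2$.*

Started from zero, the rule never makes a failing state pass. Started from the cap $\bar\delta$, it never loses a state that the cap protects. By (3), if $s_j\to\infty$, it then retains a positive margin at such a state only when $\liminf_j e_j=0$. This use of the rule also tolerates domain randomization and conservative fitting.

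**Corollary 1 (Learning from Above).** *Consider any family of FoMs satisfying Assumption 1, with labels $e_j^\theta$. Let $\delta_0\equiv\bar\delta$, and let the $\delta_j$ be regular margins with*
$$
0\le\delta_j-\delta_{j+1}\le\eta_j\max\{0,\inf_\theta e_j^\theta\}.
$$
*Then on every member of the family, every iterate passes exactly where $\bar\delta$ passes.*

**Remark 1.** That the pass set cannot shrink is analogous to Theorem 2 of So et al. (2024). That its boundary is formed by trajectories is in the spirit of the barriers of Isaacs (1965). Theorem 1 adds that the set cannot grow, for any step size, and this forces convergence.

Conservation does not contradict the reported experiments. They use approximate regression, and a small violation of $H\ge0$ need not cause a collision. Violations do become small if the cap is the best available response. Let $W(t,x)$ be the supremum of the clearance over all signals.

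**Proposition 1.** *If $e^{\bar\delta}\ge\min\{W,0\}$ everywhere, then (2) satisfies $e_j\ge\min\{W,-\bar\delta/s_j\}$ for all $j\ge1$.*

### 3.2 The Margin near the Boundary

**Definition 1.** A $\delta_0$-rollout $\gamma$ on $[t_0,T]$ has a **simple contact** at $t^*\in(t_0,T]$ if:

- $H(\gamma(t^*))=0$, and $H(\gamma(\tau))>0$ for $\tau\ne t^*$;
- $H$ is $C^1$ near $\gamma(t^*)$;
- for almost every $\tau<t^*$, the maps $\delta_0(\tau,\cdot)$ and $F(\tau,\cdot,\cdot)$ are differentiable at the rollout's state and margin.

Along $\gamma$, put $b=\partial_dF$ and $A=\partial_xF+b\,\partial_x\delta_0$. Define
$$
\dot p=-A^\top p,\qquad p(t^*)=\nabla H(\gamma(t^*)),\qquad \sigma(t)=\int_t^{t^*}p^\top b\,d\tau .
$$
The **authority** $\sigma(t)$ is the first-order gain in $H$ at the contact per unit of constant margin added from time $t$. Negative authority is an inverse response.

The following functions of a real variable depend only on the step sizes:
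$$
\psi_0(\sigma)=\sigma,\qquad \psi_{j+1}=\frac{1-e^{-\eta_j\psi_j}}{\eta_j},\qquad a_j=\psi_j',\qquad c_j=\sum_{i<j}\eta_ia_i . \tag{3}
$$
For unit steps, this is the survival recursion of a critical Poisson branching process (Athreya and Ney, 1972). Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 2 (Boundary Law).** *Let $\gamma$ have a simple contact. Fix $t\in[t_0,t^*)$ and $\xi\in\mathbb R^N$, and write $\sigma=\sigma(t)$ and $y=p(t)^\top\xi$. Suppose either $y<0$ and $\delta_0<\bar\delta$ along $\gamma$, or $y>0$ and $\delta_0>0$ along $\gamma$. For each $j$, at the point $(t,\gamma(t)+r\xi)$ as $r\downarrow0$,*
$$
e_j=a_j(\sigma)\,ry+o(r),\qquad \delta_j-\delta_0=-c_j(\sigma)\,ry+o(r). \tag{4}
$$

1. *If $\sigma>0$, then $a_j(\sigma)\le(1+s_j\sigma/2)^{-2}$. If also $\delta_0\equiv0$, then for $j\ge1$,*
$$
\frac{2s_j\sigma}{2+s_j\sigma}\ \le\ \lim_{r\downarrow0}\frac{\delta_j}{\delta^\star}\ \le\ 2+\sigma\max_{i<j}\eta_i ,
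$$
*and $\liminf_{r\downarrow0}\delta_\infty/\delta^\star\ge2$ whenever $s_j\to\infty$.*
2. *If $\sigma<0$ and $\eta_j\equiv\eta$, put $j_0=\lceil4/(\eta|\sigma|)\rceil$. Then for all $n\ge1$,*
$$
a_{j_0+n}(\sigma)\ge\operatorname{tow}(n),\qquad c_{j_0+n}(\sigma)\ge\eta\operatorname{tow}(n).
$$

In case 1, small steps learn twice the predictor, to first order. In case 2, the Lipschitz constant of $\delta_j-\delta_0$ is at least $c_j(\sigma)|p(t)|$. The targets then leave any class with a practical Lipschitz bound a few epochs after $j_0$.

**Remark 2.** Compton et al. also iterate $d\mapsto\max\{0,d-\eta e^d\}$ from $d=0$, holding the margin constant along each rollout. For small $\eta$ this map is nondecreasing, so its iterates increase to $\delta^\star$ where that exists. Their optimized and learned margins therefore have different limits, even with a perfect fit.

**Example 1 (Single/Double Integrator).** Consider their scalar example: $\dot z=v$, $h(z)=z$, $k=-\tfrac12$, $\dot x_1=x_2$ and $\dot x_2=-k_v(x_2-v)$. Take $\alpha_x=\alpha>0$, $k_v>0$ and $\delta_0\equiv0$. A rollout that stays in $\{\alpha x_1<\tfrac12\}$ and has $H>0$ until it reaches $H=0$ at time $T$ has a simple contact. The transfer function from $d$ to $H$ is $k_v(s+\alpha)/(s^2+k_vs+k_v\alpha)$. Hence $\sigma(t)=1-\dot q(T-t)$, where
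$$
\ddot q+k_v\dot q+k_v\alpha q=0,\qquad q(0)=0,\quad \dot q(0)=1 .
$$
The energy $\dot q^2+k_v\alpha q^2$ is below $1$ at all positive times, so $\sigma(t)>0$. The factor of two appears for every choice of gains.

Both theorems have stationary counterparts.

**Proposition 2 (Sliding Windows).** *Let $F$ be autonomous. Run (2) on stationary margins from $\delta_0\equiv0$, with labels $e_j(x)=\min_{[0,T]}H(x_\tau)$. Let $S$ be the set of states whose zero-margin trajectory has $H\ge0$ forever. Then no $\delta_j$-trajectory starting outside $S$ reaches $S$ while keeping $H\ge0$. Moreover, Theorem 2 holds for $0<t^*-t<T$ along any zero-margin trajectory satisfying Definition 1 on $[t_0,\infty)$.*

## 4. Learning from One Bit

One might try to repair (2) with an offset, momentum, weight decay on the margin, or a nonlinear target. We first show that no Lipschitz modification of this kind works on every FoM.

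### 4.1 Limits of Lipschitz Rules

**Definition 2.** A **Lipschitz rule** sets $\delta_j=U_j(e_0,\dots,e_{j-1})$ pointwise, where $U_0$ is a constant and each $U_j:\mathbb R^j\to[0,\bar\delta]$ is Lipschitz.

This includes (2) and the modifications above, from any constant initial margin. The maps $U_j$ may be tuned to the FoM.

**Theorem 3 (Lipschitz Rules Are Not Universal).** *Let $F$ be affine in $(x,d)$ and let $H$ be affine. Suppose that $H$ is nonincreasing along the trajectory of every signal from $(t_0,x_0)$. Write the clearance of a constant margin $d$ from this point as $y_0+\sigma_0d$, and suppose $\sigma_0\le0$. Then every Lipschitz rule satisfies*
$$
e_j(t_0,x_0)\le y_0\qquad\text{for all }j .
$$
*If $y_0<0$, then rule (2), from any constant margin, gives $e_j(t_0,x_0)=y_0+\sigma_0\bar\delta$ once $s_j\ge\bar\delta/|y_0|$.*

The proof shows that the learned feedback retraces, during the harmful phase of the response, all progress made during the helpful phase.

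**Example 2 (Inverse Response).** Take $\dot z=v$, $h(z)=z$, $k(z)=-z$ and $\alpha=\alpha_x=T=\bar\delta=1$. Let $z=x_1$ and
$$
\dot x_1=x_2,\qquad \dot x_2=-3x_1-3x_2+x_3-v,\qquad \dot x_3=v-x_2 .
$$
The filter returns $v=d-x_1$, and $H=x_1+x_2$. The closed loop is stable, with transfer function $(1-s)/(1+s)^2$ from $d$ to $H$ and impulse response $(2t-1)e^{-t}$. For constant $d$, the tracking error $x_2-v=H-d$ decays exponentially.

Start from $(5-\varepsilon,0,-\varepsilon)$ with $0<\varepsilon\le\tfrac14$. With zero margin, $H=(5(1-t)-\varepsilon)e^{-t}$, whose derivative is at most $-(5-\varepsilon)/e$. Any signal raises $\dot H$ by at most $1+1/e$, so $H$ always decreases. Theorem 3 applies with $y_0=-\varepsilon/e$ and $\sigma_0=1-3/e<0$, and no Lipschitz rule ever passes from this state. Yet the signal equal to $4\varepsilon$ on $[0,\tfrac12)$ and zero afterwards has clearance $\varepsilon(8e^{-1/2}-13/e)>0$.

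For $\varepsilon=0$ the rollout has a simple contact at $T$, with $\sigma(0)<-0.1$. With $\eta=1$, iterating (3) gives $a_{23}(\sigma(0))>10^{400}$.

### 4.2 The One-Bit Rule

The following rule keeps the margin at states that pass and replaces it at states that fail.

> **Algorithm 1: One-bit margin learning**
> **Input:** a schedule $d_0,\dots,d_J\in[0,\bar\delta]$.
> Set $\delta_0\equiv d_0$. For $j=0,\dots,J-1$, roll out $\delta_j$ and set
> $$\delta_{j+1}(t,x)=\begin{cases}\delta_j(t,x)&\text{if the rollout from }(t,x)\text{ passes},\\ d_{j+1}&\text{otherwise.}\end{cases}$$

These margins are discontinuous. A rollout now means a solution of (1) along which $\tau\mapsto\delta_j(\tau,x_\tau)$ is right-continuous. Let $\mathcal D_j$ be the set of signals that take the values $d_j,d_{j-1},\dots,d_0$, in this order, on consecutive and possibly empty intervals.

**Theorem 4 (One Bit Suffices).**

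1. *For any schedule, rollouts of $\delta_j$ exist, are unique, and switch at most $j$ times. The rollout from $(t,x)$ passes if and only if some signal in $\mathcal D_j$ passes. If it passes, later epochs leave it unchanged.*
2. *Let $d_j=j\Delta$. If the constant margin $n\Delta$ passes from $(t,x)$, then every $\delta_j$ with $j\ge n$ passes from $(t,x)$ using margins at most $n\Delta$.*
3. *Suppose also that $|F|\le B$ and that $F$ is $L$-Lipschitz in $t$. Fix an integer $M\ge1$ and put $\Delta=\bar\delta/M$. Form the schedule by listing $(0,\Delta,\dots,n\Delta)$ exactly $M$ times, for $n=0,\dots,M$ in turn, so that $J+1=M(M+1)(M+2)/2$. Let*
$$
C=LTe^{LT}\big(L\bar\delta+L(1+B)T+2B\big).
$$
*If any signal $d(\cdot)$ has clearance at least $C/M$ from $(t,x)$, then $\delta_J$ passes from $(t,x)$ using margins at most $\sup_\tau d(\tau)$.*

*Parts 1 and 2 also hold for $T=\infty$, with the clearance defined as an infimum.*

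Part 2 says that the rule is at least as good as the predictor restricted to a grid. Part 3 compares it with every possible use of the margin. Its schedule is the same for all FoMs, and $C$ depends only on $L,B,T,\bar\delta$.

The rule tolerates inexact classification if the controller keeps a counter. Let $\pi_0$ hold $d_0$. Let $\pi_j$ hold $d_j$ until the trajectory first meets a learned closed set $\widehat S_{j-1}$, and then run $\pi_{j-1}$. Call $\widehat S_j$ *$r$-accurate* if both of the following hold:

- $\pi_j$ passes from every point of $\widehat S_j$;
- $(t,x)\in\widehat S_j$ whenever $\pi_j$ passes from all $(t,x')$ with $|x'-x|\le r$.

**Proposition 3 (Classification Errors).** *In the setting of Theorem 4(3), let every $\widehat S_j$ be $r$-accurate. From $(t,x)$, run $\pi_j$ for the least $j$ with $(t,x)\in\widehat S_j$. The conclusion of Theorem 4(3) holds for this controller, with $C/M$ replaced by $C/M+(J+1)Le^{LT}r$.*

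**Remark 3.** The ingredients of Algorithm 1 are classical. It is a win-stay, lose-shift rule (Robbins, 1952). Its nested sets resemble sequential composition (Burridge et al., 1999), patchy feedback (Ancona and Bressan, 1999) and switching synthesis (Asarin et al., 2000). Part 3 uses a chattering approximation (Warga, 1972). Li et al. (2026) also repair controllers while preserving successful runs. The point here is the contrast with Theorem 3: Algorithm 1 has the form of Definition 2 with discontinuous $U_j$, and it has a guarantee that no Lipschitz $U_j$ can have.

## 5. Application: A Collision Caused by Learning

We now construct a system on which (2) turns a collision-free filter into a colliding one, although the predictor exists and is small. The system is chosen to be exactly solvable.

Take $\dot z=v$, $h(z)=z$, $k(z)=-6z$, $\alpha=\alpha_x=6$, $T=3$ and $\bar\delta=1$. The filter returns $v=d-6z$. Fix $0<\varepsilon\le\tfrac1{10}$, let $z=x_1$, and set
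$$
\dot x_1=x_2,\qquad \dot x_2=-6x_2-2+\beta(t,y)(v+6x_1),\qquad y=x_2+6x_1-2(3-t).
$$
Here $\beta=1$ for $t<1$, and $\beta=-\operatorname{clip}(1-y/\varepsilon,0,1)$ for $t\ge1$. Then
$$
\dot y=\beta d,\qquad H=y+2(3-t),\qquad -3\le\dot H\le-1,
$$
so every clearance equals $y(3)$. Consider the open set of initial states with $2<x_1<3$ and $-\varepsilon<y_0<0$.

**Without a margin** there is no collision. The function $H/6+1/18$ solves $\dot x_1=H-6x_1$ and starts below $x_1$. Hence $x_1\ge H/6+1/18\ge1/18-\varepsilon/6>0$.

**Every constant margin** in $[2\varepsilon,1]$ passes. It gives $y(1)>\varepsilon$, after which $\beta=0$. In particular $\delta^\star\le2\varepsilon$.

**The proportional rule** from $\delta_0\equiv0$ collides. Compare with the affine system in which $\beta=-1$ for all $t\ge1$. By Theorem 1, its iterates vanish on $\{y\ge0\}$. The two systems therefore have the same closed loop at every epoch, by induction. Theorem 3 with $\sigma_0=-1$ gives $H=y_0-1$ at time $3$ once $s_j\ge1/|y_0|$. Then $H\le3\tau-1$ at time $3-\tau$, and
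$$
x_1(3)\le3e^{-18}+\int_0^\infty e^{-6\tau}(3\tau-1)\,d\tau=3e^{-18}-\tfrac1{12}<0 .
$$
The collision persists at all later epochs.

**The one-bit rule** with schedule $(0,\varepsilon)$ passes after one update. It applies $\varepsilon$ until $y=0$, and zero afterwards.

## 6. Conclusion

For Lipschitz dynamics, finite episodes and exact regression, proportional margin learning converges without changing which states satisfy the barrier condition. It can safely reduce a margin that already works. Learning from zero can shrink violations, but it need not recover the predictor, and under inverse response it can create collisions. No Lipschitz function of the labels succeeds on every system, whereas a pass/fail rule does so up to any prescribed slack for bounded Lipschitz dynamics. Sample complexity, sampled-data implementations and hybrid dynamics are not covered here.

## Appendix A. Proof of Theorem 1

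We use Grönwall's inequality in the following form. Suppose $X$ is $\Lambda$-Lipschitz in $x$, $\dot x=X(\tau,x)$ and $\dot{\tilde x}=X(\tau,\tilde x)+w$ on $[t,T]$. Then
$$
\sup|\tilde x-x|\le e^{\Lambda T}\Big(|\tilde x_t-x_t|+\int_t^T|w|\Big). \tag{5}
$$
In particular, the clearance of a regular margin is continuous and uniformly Lipschitz in $x$. All iterates of (2), and of any Lipschitz rule, are therefore regular.

*Proof.* Fix $(t,x)$ and let $x'$ be its $\delta'$-rollout. Define the continuous functions
$$
E(\tau)=e^\delta(\tau,x'_\tau),\qquad \ell(\tau)=\min_{[t,\tau]}H(x'),\qquad \phi=\min\{\ell,E\}.
$$
Thus $\phi(\tau)$ is the clearance of the trajectory that uses $\delta'$ until $\tau$ and $\delta$ afterwards. In particular $\phi(t)=e^\delta(t,x)$ and $\phi(T)=e^{\delta'}(t,x)$.

Let $\Lambda$ be a Lipschitz constant of the closed loop under $\delta$. Take $\tau_1<\tau_2$. The two spliced trajectories agree until $\tau_1$. After $\tau_1$, the first solves that closed loop. The second solves it with an error supported on $[\tau_1,\tau_2]$ and bounded by $L\eta|E|$. By (5),
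$$
|\phi(\tau_2)-\phi(\tau_1)|\le\kappa\int_{\tau_1}^{\tau_2}|E|,\qquad \kappa=\eta L^2e^{\Lambda T}.
$$
Hence $\phi$ is Lipschitz, and $|\dot\phi|\le\kappa|E|$ almost everywhere.

If $\phi(\tau)\ne E(\tau)$, then $\ell(\tau)<E(\tau)\le H(x'_\tau)$. By continuity, $\ell$ is constant and equal to $\phi$ near $\tau$, so $\dot\phi(\tau)=0$. In all cases,
$$
|\dot\phi|\le\kappa|\phi|\quad\text{almost everywhere.}
$$
By Grönwall's inequality in both time directions, $\phi$ vanishes everywhere or nowhere. This proves the first assertion.

Clipping is 1-Lipschitz and fixes $\delta_j$, so $|\delta_{j+1}-\delta_j|\le\eta_j|e_j|$. The sign of $e_j(t,x)$ is therefore independent of $j$, which gives parts 1 and 2. On the pass set, $\delta_{j+1}>0$ implies $\eta_je_j=\delta_j-\delta_{j+1}$. Hence
$$
\eta_j\delta_{j+1}e_j=\delta_{j+1}(\delta_j-\delta_{j+1})\le\tfrac12(\delta_j^2-\delta_{j+1}^2),
$$
and summing gives part 3. ∎

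*Proof of Corollary 1.* For each $\theta$ we have $|\delta_{j+1}-\delta_j|\le\eta_j|e_j^\theta|$. Apply Theorem 1 to that member. ∎

*Proof of Proposition 1.* Put $\bar e=e^{\bar\delta}$ and $\varepsilon=\bar\delta/s_j$. Where $\bar e<-\varepsilon$, the hypothesis forces $W\le\bar e$. There $e_i<-\varepsilon$ for all $i$, so $\delta_j=\bar\delta$. Along a $\delta_j$-rollout, $\bar e$ is thus continuous, and nondecreasing on every interval where it is below $-\varepsilon$. It follows that
$$
H(x_\tau)\ge\bar e(\tau,x_\tau)\ge\min\{\bar e(t,x),-\varepsilon\}\ge\min\{W(t,x),-\varepsilon\}.\qquad∎
$$

## Appendix B. Proof of Theorem 2

*Proof.* Since $\psi_j(0)=0$, differentiating (3) gives
$$
a_{j+1}=a_je^{-\eta_j\psi_j},\qquad a_j(\sigma)=\exp\Big(-\int_0^\sigma c_j\Big). \tag{6}
$$

**Step 1: The contact persists.** Along $\gamma$ up to $t^*$ we have $e_0=0$. By Theorem 1, $e_j=0$ and $\delta_j=\delta_0$ there. So the $\delta_j$-rollout $\gamma_j$ from $(t_0,\gamma(t_0))$ agrees with $\gamma$ up to $t^*$, and it passes.

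Suppose $H(\gamma_j(t_1))=0$ for some $t_1>t^*$. Then $e_j=0$ along $\gamma_j$ up to $t_1$. By Theorem 1 all labels vanish on that arc, so $\delta_j=\delta_0$ on it. Hence $\gamma_j=\gamma$ up to $t_1$, contradicting Definition 1. Thus $t^*$ is the only zero of $H\circ\gamma_j$.

**Step 2: Variation of the minimum.** We use the argument of Danskin (1966). Let $x^r$ be curves on $[t,T]$ such that $|x^r-\gamma_j|+|\dot x^r-\dot\gamma_j|=O(r)$ uniformly and $x^r(t^*)=\gamma(t^*)+r\zeta+o(r)$. We claim that
$$
\min H(x^r)=r\,p(t^*)^\top\zeta+o(r). \tag{7}
$$
Evaluating at $t^*$ gives the upper bound. By Step 1, minimizers $\tau_r$ tend to $t^*$. The bound on derivatives then gives $(x^r-\gamma_j)(\tau_r)=r\zeta+o(r)$. Since $H\circ\gamma_j\ge0$ and $H$ is $C^1$ near the contact,
$$
H(x^r(\tau_r))\ge H(x^r(\tau_r))-H(\gamma_j(\tau_r))=r\,p(t^*)^\top\zeta+o(r).
$$

**Step 3: Induction on $j$.** Assume the second formula in (4) for all $t\in[t_0,t^*)$ and all directions with the given sign of $y$. It is trivial for $j=0$. Solve
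$$
\dot\zeta=A\zeta-b\,c_j(\sigma(\tau))\,p^\top\zeta,\qquad \zeta(t)=\xi .
$$
The scalar $Y=p^\top\zeta$ satisfies $\dot Y=\dot\sigma\,c_j(\sigma)Y$. It keeps its sign, and (6) gives $Y(t^*)=a_j(\sigma(t))\,y$.

The induction hypothesis therefore applies in the direction $\zeta(\tau)$ for each $\tau\in[t,t^*)$. So $\gamma+r\zeta$ solves the closed loop under $\delta_j$ with an error that is $o(r)$ almost everywhere and uniformly $O(r)$. By dominated convergence and (5), the rollout from $\gamma(t)+r\xi$ equals $\gamma+r\zeta+o(r)$ on $[t,t^*]$. The Lipschitz property of the closed loop supplies the bounds required in Step 2. Now (7) gives the first formula in (4).

For small $r$, the label $e_j$ is $O(r)$ and has the sign of $y$. The hypothesis on $\delta_0$ then makes clipping inactive. Since $c_{j+1}=c_j+\eta_ja_j$, the second formula follows for $j+1$.

**Step 4: Positive authority.** By (6), $a_i'=-c_ia_i$. Hence
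$$
c_j'=-\sum_{l<i<j}\eta_l\eta_ia_la_i=-\tfrac12c_j^2+\tfrac12\sum_{i<j}\eta_i^2a_i^2,\qquad c_j(0)=s_j .
$$
Let $j\ge1$ and $\bar\eta=\max_{i<j}\eta_i$. On $[0,\infty)$ we have $0<a_i\le1$, so the last sum lies between $0$ and $\bar\eta c_j$. Therefore
$$
\tfrac12-\frac{\bar\eta}{2c_j}\le\Big(\frac1{c_j}\Big)'\le\tfrac12 .
$$
Integrating, and using $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$, gives
$$
\frac{s_j}{1+s_j\sigma/2}\le c_j(\sigma)\le\frac{\bar\eta}{1-e^{-\bar\eta\sigma/2}}\le\frac2\sigma+\bar\eta . \tag{8}
$$
Inserting the lower bound in (6) proves the bound on $a_j$.

Now let $\delta_0\equiv0$, so that $y<0$. Apply the constant margin $ru$ from $\gamma(t)+r\xi$. The variational equation is $\dot\zeta=A\zeta+bu$, and (7) with $j=0$ gives clearance $r(y+\sigma u)+o(r)$. This is uniform for bounded $u$, because the clearance divided by $r$ is uniformly Lipschitz in $u$. Thus $\delta^\star=r|y|/\sigma+o(r)$, and $\delta_j/\delta^\star\to\sigma c_j(\sigma)$. The stated bounds follow from (8). For small $r$ the point fails under $\delta_0$, so $\delta_\infty\ge\delta_j$ there for all $j$. Letting $j\to\infty$ completes part 1.

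**Step 5: Negative authority.** Put $w_j=-\eta\psi_j(\sigma)$. Then $w_0=\eta|\sigma|$ and $w_{j+1}=e^{w_j}-1\ge w_j+w_j^2/2$. While $w_j\le2$,
$$
\frac1{w_{j+1}}\le\frac1{w_j}-\frac1{2+w_j}\le\frac1{w_j}-\frac14 .
$$
The sequence is positive and increasing, so $w_{j_0}>2$. Since $e^w-1\ge2^w$ for $w\ge2$, we obtain $w_{j_0+n-1}\ge\operatorname{tow}(n)$. By (6), $a_j\ge e^{w_{j-1}}\ge w_j$ for $j\ge1$. Together with $c_{j+1}\ge\eta a_j$, this proves part 2. ∎

*Proof of Proposition 2.* Let $\Phi$ be the zero-margin flow, and put
$$
\rho(x)=\sup_{\tau\ge0}\max\{0,-H(\Phi_\tau x)\}.
$$
This function is nonincreasing along $\Phi$ and vanishes exactly on $S$. Each $\delta_j$ is Lipschitz. We claim that $\delta_j\le C_j\rho$ for positive constants $C_j$. If this holds for $j$, then by (5) the $\delta_j$-rollout stays within a constant multiple of $\rho(x)$ of $\Phi_\tau x$ on $[0,T]$. So $-e_j$ is at most a constant multiple of $\rho$, and the claim follows for $j+1$.

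Suppose a $\delta_j$-trajectory has $H\ge0$ on $[0,t_1]$ and $x_{t_1}\in S$. Set $\bar x_\tau=\Phi_{\tau-t_1}x_{t_1}$ and $D(\tau)=\max_{[\tau,t_1]}|x-\bar x|$. Then $\rho(\bar x_\tau)\le LD(\tau)$. Hence $\delta_j(x_\tau)$ and $|\dot x_\tau-\dot{\bar x}_\tau|$ are bounded by constant multiples of $D(\tau)$. This gives $D(\tau)\le\kappa\int_\tau^{t_1}D$ for some $\kappa$, so $D\equiv0$ and $x_0\in S$.

For the last assertion, $\delta_j=0$ on $S$, so $\gamma$ is a trajectory of every iterate. This replaces Step 1. Every window starting in $[t,t^*)$ contains $t^*$, so Steps 2–5 apply with the minimum taken over that window. ∎

## Appendix C. Proof of Theorem 3

*Proof.* Let $y(t,x)$ be the value of $H$ at time $T$ under zero margin. Since $F$ and $H$ are affine, every trajectory satisfies $\dot y=m(t)d$ for one bounded function $m$. Put $\sigma(t)=\int_t^Tm$, and let $I$ be its range, a compact interval containing $0$. Let $\mathcal R$ be the set of pairs $(t,x)$ reachable from $(t_0,x_0)$. It is forward invariant under every signal, and on it every clearance equals the terminal value of $y$. In particular $y(t_0,x_0)=y_0$ and $\sigma(t_0)=\sigma_0$.

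Define $D_j$ and $E_j$ on $I\times\mathbb R$ recursively. Set $D_j=U_j(E_0,\dots,E_{j-1})$, and set $E_j(\sigma,y)=Y(0)$, where $Y:I\to\mathbb R$ solves
$$
Y'(u)=-D_j(u,Y(u)),\qquad Y(\sigma)=y .
$$
By induction these functions are continuous and uniformly Lipschitz in $y$, so they are well defined.

We claim that on $\mathcal R$,
$$
\delta_j(t,x)=D_j(\sigma(t),y(t,x)),\qquad e_j(t,x)=E_j(\sigma(t),y(t,x)).
$$
The first identity follows from the second at earlier epochs. Given the first, a $\delta_j$-rollout satisfies $\dot y=m(\tau)D_j(\sigma(\tau),y)$. The function $\tau\mapsto Y(\sigma(\tau))$ solves the same equation, whether or not $\sigma$ is monotone. By uniqueness the two coincide, and the terminal value is $Y(0)$. This proves the claim.

Since $D_j\ge0$, the function $Y$ is nonincreasing. Hence $E_j(\sigma,y)\le y$ whenever $\sigma\le0$, which is the first assertion.

For rule (2) with $y_0<0$, it follows that $E_i\le y_0$ for all $i$ on the region $\{u\le0,\ y\le y_0\}$. So $D_j=\bar\delta$ there once $s_j|y_0|\ge\bar\delta$. The solution through $(\sigma_0,y_0)$ stays in this region on $[\sigma_0,0]$, and $Y(0)=y_0+\sigma_0\bar\delta$. ∎

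## Appendix D. Proof of Theorem 4

*Proof.* **Part 1.** Let $S_j$ be the set of points from which some signal in $\mathcal D_j$ passes. These sets increase with $j$. They are closed: along a convergent sequence of points, the switching times converge on a subsequence (in the extended reals if $T=\infty$), and the trajectories then converge locally uniformly.

A margin with finitely many values has at most one rollout from each point. If two rollouts agree at time $\tau$, right-continuity makes them use the same constant margin just after $\tau$, so they continue to agree.

We show by induction that $\delta_j$-rollouts exist, that their signals lie in $\mathcal D_j$, and that the pass set is $S_j$. This is clear for $j=0$. Assume it for $j$. Tails of passing rollouts pass, so a $\delta_j$-rollout starting in $S_j$ remains in $S_j$. It is therefore also the $\delta_{j+1}$-rollout.

From outside $S_j$, hold $d_{j+1}$ until the first time the trajectory meets the closed set $S_j$, if it ever does, and follow $\delta_j$ afterwards. This is a $\delta_{j+1}$-rollout with signal in $\mathcal D_{j+1}$. If it passes, its initial point is in $S_{j+1}$.

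Conversely, a passing signal in $\mathcal D_{j+1}$ holds $d_{j+1}$, with $H\ge0$, either throughout or until it reaches a point of $S_j$. The rollout follows the same trajectory until its first point of $S_j$, if any, and passes from there. So it passes. This completes the induction.

**Part 2.** The constant signal $n\Delta$ lies in $\mathcal D_n$, and $\delta_n\le n\Delta$. Apply part 1.

**Part 3.** Let $x$ be the trajectory of $d(\cdot)$, and put $n=\lfloor\sup d/\Delta\rfloor$. Round $d$ down to a multiple of $\Delta$. Divide $[t,T]$ into $M$ equal cells, and on each cell rearrange the rounded values in decreasing order, preserving the time spent at each value. The resulting signal $\hat d$ lies in $\mathcal D_{j_n}$, where $j_n$ is the last index of the $n$-th stage of the schedule.

Consider
$$
R(\tau)=\int_t^\tau\big[F(u,x_u,\hat d(u))-F(u,x_u,d(u))\big]du .
$$
Rounding contributes at most $LT\bar\delta/M$. On a complete cell, rearrangement contributes zero if $(u,x_u)$ is frozen at the left endpoint. Unfreezing it costs at most $L(1+B)(T/M)^2$ per cell. The one incomplete cell contributes at most $2BT/M$. Hence
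$$
|R|\le\frac TM\big(L\bar\delta+L(1+B)T+2B\big).
$$
The trajectory $\hat x$ of $\hat d$ satisfies $|\hat x_\tau-x_\tau|\le|R(\tau)|+L\int_t^\tau|\hat x-x|$. Grönwall's inequality gives $|H(\hat x)-H(x)|\le C/M$, so $\hat d$ passes. By part 1, the $\delta_{j_n}$-rollout passes and equals the $\delta_J$-rollout. Its margins are at most $n\Delta\le\sup d$. ∎

*Proof of Proposition 3.* Let $W_j$ be the maximal clearance over $\mathcal D_j$, which is attained by compactness of the switching times. By (5), $W_j$ is Lipschitz in $x$ with constant $\Gamma=Le^{LT}$. We show by induction that
$$
\{W_j\ge(j+1)\Gamma r\}\subseteq\widehat S_j .
$$
Take $(t,x)$ in the left side and $|x'-x|\le r$, so that $W_j(t,x')\ge j\Gamma r$. For $j=0$, this says that $\pi_0$ passes from $(t,x')$. For $j\ge1$, a maximizing signal holds $d_j$, with $H\ge0$, until it reaches a point where $W_{j-1}\ge j\Gamma r$. By induction that point lies in $\widehat S_{j-1}$. So $\pi_j$ switches no later than this, at a point from which $\pi_{j-1}$ passes. Thus $\pi_j$ passes from every such $(t,x')$, and $r$-accuracy gives $(t,x)\in\widehat S_j$.

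With the enlarged slack, the signal $\hat d$ above shows that $W_{j_n}(t,x)\ge(J+1)\Gamma r$. Hence $(t,x)\in\widehat S_{j_n}$. The controller starts from an index at most $j_n$, passes, and uses margins at most $n\Delta$. ∎
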